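\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\def\E{{\mathsf E}}
\def\pr{{\mathsf P}}
\def\var{{\mathsf{Var}}}
\def\surv{{\mathcal E}}
\def\ind{{\mathbf 1}}

\begin{document}

\title{A sharp lower bound for estimation in adaptively-observed supercritical linear birth-and-death processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a supercritical linear birth-and-death process with rates $\lambda>\mu>0$ survives and is counted at $N$ equally spaced times, the Galton--Watson estimators of both rates have asymptotic variance $(\lambda+\mu)^2/(2N)$, whatever the spacing. We determine how far this can be reduced for a single trajectory if any estimator may be used and each census may be timed freely in the light of the earlier counts. We obtain the exact local asymptotic minimax variance, conditional on survival, and a two-stage procedure that attains it. The Galton--Watson procedure is optimal if and only if $\lambda/\mu\le(4+\sqrt7)/3\approx2.215$. As $\lambda/\mu\to\infty$ the optimal asymptotic variance is equivalent to $e\lambda\mu/N$, so the possible gain is unbounded, but there is no gain if the intervals between censuses are bounded below. We also give a finite-sample lower bound, of order $\lambda\mu/N$, that holds for all positive rates, any number of populations and any initial sizes.
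\end{abstract}

\section{Introduction}

Census data on a growing population determine the difference of its birth and death rates, $\lambda$ and $\mu$, far more accurately than they determine either rate. For a supercritical linear birth-and-death process counted at $N$ equally spaced times, Davison \textit{et al.}~\cite{DHK} show that, on survival, the estimator of $\lambda-\mu$ based on the embedded Galton--Watson process converges exponentially fast, whereas those of $\lambda$ and $\mu$ converge at rate $N^{-1/2}$. When rewritten in terms of the rates, the asymptotic variance in their Theorem~1 is $(\lambda+\mu)^2/(2N)$, which involves neither the spacing nor the initial population size. One may therefore wonder whether it is the best that $N$ counts can deliver, however they are timed and analysed.

Earlier work treats estimation and design for this process separately. Keiding \cite{Keiding} studies maximum likelihood estimation under continuous and equally spaced observation, and Guttorp \cite{Guttorp} surveys inference for the embedded branching process. Davison \textit{et al.}~\cite{DHK} and Long and Kimmel \cite{LK} give approximate likelihood estimators for unequal intervals, but take the observation times as given. Optimal times have been obtained for one-parameter models: by Becker and Kersting \cite{BK} for the pure birth process, by Pagendam and Pollett \cite{PP} for the pure death process, and numerically by Eshragh \textit{et al.}~\cite{ESSM} for partially observed pure birth processes. Javeed and Hooker \cite{JH} compute adaptive schedules for diffusions by dynamic programming. Mathematically the closest work is that of Duval and Hoffmann \cite{DH}, who describe how the Fisher information of a discretely observed symmetric random walk passes from a Poisson to a Gaussian regime as the sampling interval grows. We know of no lower bound for the two rates that covers all schedules.

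Section~2 sets out the problem. In Section~3 we show that one count carries Fisher information at most $2/(\lambda\mu)$ about $\lambda$ when $\lambda-\mu$ is held fixed, whatever the elapsed time and the preceding population size. This yields a finite-sample lower bound for experiments with any number of populations.

Our main results concern a single trajectory with $\lambda>\mu>0$, conditioned on survival. The information in a count of a large population is controlled by that of an asymmetric random walk, and in Section~4 we prove that the latter stays below its Gaussian limit at every time scale exactly when $\lambda/\mu\le(4+\sqrt7)/3$. In Section~5 we identify the local asymptotic minimax variance over all adaptive schedules and all estimators, and attain it without knowledge of the rates. Hence the variance in \cite{DHK} cannot be improved at or below the threshold, and can always be improved above it. Section~6 relates this to the examples of \cite{DHK}. The longer proofs are in Appendix~A, except for those about the random walk, which are in Appendix~B.

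\section{Adaptively observed linear birth-and-death processes}

Let $Z(t)$ be a linear birth-and-death process (LBDP), which jumps from $k$ to $k+1$ and to $k-1$ with intensities $k\lambda$ and $k\mu$, where $\lambda,\mu>0$. Write
\[
\theta=(\lambda,\mu),\qquad \omega=\lambda-\mu,\qquad \xi=\lambda+\mu,\qquad \Theta=\{\theta:\lambda>\mu>0\}.
\]
Put $\ell=(e^{\omega t}-1)/\omega$, with $\ell=t$ if $\omega=0$, and
\begin{equation}\label{ab}
\alpha=\alpha(t)=\frac{\mu\ell}{1+\lambda\ell},\qquad \beta=\beta(t)=\frac{\lambda\ell}{1+\lambda\ell}.
\end{equation}
The family of one individual is extinct at time $t$ with probability $\alpha$, and has size $k\ge1$ with probability $(1-\alpha)(1-\beta)\beta^{k-1}$; see \cite[Section~2]{DHK}. Suppose that $Z(0)=a\ge1$, let $K=Z(t)$, and let $S$ be the number of the $a$ families alive at time $t$, a variable also used by Keiding \cite{Keiding}. The mass function of $(S,K)$ is given by $\pi(0,0)=\alpha^a$ and
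\begin{equation}\label{joint}
\pi(j,k)=\binom aj\binom{k-1}{j-1}\alpha^{a-j}\{(1-\alpha)(1-\beta)\}^j\beta^{k-j},\qquad 1\le j\le\min(a,k),
\end{equation}
and the transition probabilities are $p_k(t;a)=\sum_j\pi(j,k)$.

Consider one trajectory with fixed and known initial size $Z_0\ge1$. A \emph{schedule} specifies times $0=t_0<t_1<\cdots<t_N$, where each interval $\tau_n=t_n-t_{n-1}$ is a function of the counts $Z_j=Z(t_j)$ with $j<n$. Nothing is seen between censuses, and the intervals may be as long or as short as we wish. A \emph{procedure} consists of a schedule and of estimators $\hat\lambda$ and $\hat\mu$ based on the counts, all of which may depend on $N$. We denote by $\surv$ the event that the population never dies out, and put $\theta_{N,h}=(\lambda_{N,h},\mu_{N,h})=\theta+N^{-1/2}(h,h)$. A procedure is \emph{regular} at $\theta\in\Theta$ if, under $\theta_{N,h}$ and conditionally on $\surv$, the variable $\sqrt N(\hat\lambda-\lambda_{N,h})$ has a limit law that does not depend on $h$.

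The \emph{Galton--Watson (GW) procedure} of \cite{DHK} takes $\tau_n=\Delta t$ and estimates the offspring mean $m=e^{\omega\Delta t}$ and variance $\sigma^2=\xi m(m-1)/\omega$ by
\[
\hat m=\frac{\sum_{n=1}^NZ_n}{\sum_{n=1}^NZ_{n-1}},\qquad
\hat\sigma^2=\frac1N\sum_{n=1}^N\frac{(Z_n-\hat mZ_{n-1})^2}{Z_{n-1}},
\]
where terms with $Z_{n-1}=0$ are omitted. It then sets
\begin{equation}\label{gw}
\hat\omega=\frac{\log\hat m}{\Delta t},\qquad
\hat\lambda=\frac{\hat\omega}2\left\{\frac{\hat\sigma^2}{\hat m(\hat m-1)}+1\right\},\qquad \hat\mu=\hat\lambda-\hat\omega,
\end{equation}
with arbitrary values when these are undefined. For constant $\theta_N$ the next lemma is essentially Theorems~1 and~2 of \cite{DHK}. We need a locally uniform version, which shows that the GW procedure is regular.

\begin{lemma}\label{lem:gw}
Under parameter values $\theta_N=(\lambda_N,\mu_N)\to\theta\in\Theta$, and conditionally on $\surv$, the GW procedure satisfies $\sqrt N(\hat\lambda-\lambda_N)\xrightarrow{d}\mathcal N(0,\xi^2/2)$. Moreover $\hat\omega-\omega_N$ and $1/Z_N$ are $O_p(e^{-cN})$ for some $c>0$.
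\end{lemma}

\section{Information in a single count}

Since $\omega$ is easily estimated, the difficult direction in the parameter space is the one that leaves it fixed. Accordingly we write $\partial=\partial/\partial\lambda+\partial/\partial\mu$ and define
\[
I(a,t;\theta)=\sum_{k\ge0}\frac{\{\partial p_k(t;a)\}^2}{p_k(t;a)}\quad(a\ge1),\qquad I(0,t;\theta)=0.
\]
We convert bounds on information into bounds on risk by the van Trees inequality \cite{GL}, in the following form. Let $f_h$, $|h|\le H$, be positive mass functions on a countable set, continuously differentiable in $h$, with Fisher information at most $\mathcal I$. Then every estimator $\hat h$ satisfies
\begin{equation}\label{vt}
\int_{-H}^H\E_h(\hat h-h)^2\,w_H(h)\,\mathrm dh\ge\frac1{\mathcal I+\pi^2/H^2},\qquad w_H(h)=\frac1H\cos^2\frac{\pi h}{2H}.
\end{equation}

\begin{theorem}\label{thm:one}
For all $\lambda,\mu,t>0$ and all $a\ge1$,
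\begin{equation}\label{univ}
I(a,t;\theta)\le\frac{1+\alpha(t)^2}{\lambda\mu}\le\frac2{\lambda\mu}.
\end{equation}
Consequently, suppose that $N$ counts are made and that, given the earlier counts, the $n$th has mass function $p_k(\tau_n;a_n)$, where $\tau_n$ and $a_n$ are functions of those earlier counts. Then for every estimator $\hat\lambda$ and $0<H<\min(\lambda,\mu)$,
\[
\sup_{|h|\le H}\E_{(\lambda+h,\mu+h)}(\hat\lambda-\lambda-h)^2\ge\left\{\frac{2N}{(\lambda-H)(\mu-H)}+\frac{\pi^2}{H^2}\right\}^{-1}.
\]
\end{theorem}

This covers any number of independent trajectories with any known initial sizes, so large populations cannot make up for a shortage of censuses. If $\lambda>\mu$, then $\alpha(t)<\mu/\lambda$, and the proof shows that $\lambda\mu I(1,t;\theta)\to1-(\mu/\lambda)^2$ as $t\to\infty$. The first bound in \eqref{univ} is therefore asymptotically sharp as $\mu/\lambda\to0$.

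\section{Skellam approximation}

A single surviving trajectory soon becomes large. Over an interval of length $t=x/a$, a large population of size $a$ changes by approximately $U-D$, where $U$ and $D$ are independent Poisson variables with means $\lambda x$ and $\mu x$. The Skellam probabilities $P_k=\pr(U-D=k)$ satisfy $\partial P_k=x(P_{k-1}-2P_k+P_{k+1})$, and we define
\begin{equation}\label{J}
J(x;\theta)=x^2\sum_{k\in\mathbb Z}\frac{(P_{k-1}-2P_k+P_{k+1})^2}{P_k},\qquad
V(\theta)=\Big\{\sup_{x>0}J(x;\theta)\Big\}^{-1}.
\end{equation}

\begin{lemma}\label{lem:cont}
The function $J$ extends continuously to $[0,\infty]\times\Theta$, with $J(0;\theta)=0$ and $J(\infty;\theta)=2/\xi^2$. In particular, $V$ is continuous on $\Theta$.
\end{lemma}

The value $J(\infty;\theta)$ is the information in a Gaussian observation whose variance is proportional to $\xi$, and is the reciprocal of the GW variance. The next lemma shows that $J$ controls every count of a large population, including counts made after very long intervals.

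\begin{lemma}\label{lem:lim}
If $a_n\to\infty$, $a_nt_n\to x\in[0,\infty]$ and $\theta_n\to\theta\in\Theta$, then
\[
\limsup_{n\to\infty}I(a_n,t_n;\theta_n)\le J(x;\theta).
\]
\end{lemma}

The question is thus whether some finite $x$ is more informative than $x=\infty$. With $\delta=\omega/\xi$, a moment calculation in Appendix~B gives
\begin{equation}\label{expansion}
\xi^2J(x;\theta)\ge2+\frac{7\delta^2-1}{\xi x}+O(x^{-2}),\qquad x\to\infty,
\end{equation}
so this happens when $\delta^2>1/7$, that is, when $\lambda/\mu$ exceeds
\[
\kappa=\frac{4+\sqrt7}3=2.2152\ldots.
\]
The converse requires an upper bound on $J$ for every $x$, and is the main content of the next theorem.

\begin{theorem}\label{thm:threshold}
For $\theta\in\Theta$ we have $\lambda\mu\le V(\theta)\le\xi^2/2$, and
\[
V(\theta)=\xi^2/2\quad\text{if and only if}\quad\lambda/\mu\le\kappa.
\]
If $\lambda/\mu>\kappa$, the supremum in \eqref{J} is attained at a finite positive $x$. Moreover, $V(\theta)/(\lambda\mu)\to e$ as $\lambda/\mu\to\infty$.
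\end{theorem}

\section{Optimal schedules}

We now show that $V(\theta)$ is the local asymptotic minimax variance for a single trajectory. The lower bound is stated for $\lambda$. As $\omega$ is the same for every $\theta_{N,h}$, it applies equally to $\mu$, and it holds even if $\omega$ is known.

\begin{theorem}\label{thm:lower}
For $\theta\in\Theta$ and $H>0$,
\[
\liminf_{N\to\infty}\,\inf\int_{-H}^H\E_{\theta_{N,h}}\big[\min\{N(\hat\lambda-\lambda_{N,h})^2,4H^2\}\mid\surv\big]w_H(h)\,\mathrm dh\ge\left\{\frac1{V(\theta)}+\frac{\pi^2}{H^2}\right\}^{-1},
\]
where the infimum is over all procedures. The limit law of any procedure that is regular at $\theta$ therefore has second moment at least $V(\theta)$.

If all intervals $\tau_n$ must exceed a fixed positive constant, then both statements hold with $\xi^2/2$ in place of $V(\theta)$.
\end{theorem}

To attain the bound we combine a pilot stage with a one-step estimator, the latter as in \cite{DH}. Take the first $n=\lfloor N^{3/4}\rfloor$ counts at spacing $\Delta t$, and let $\tilde\theta=(\tilde\lambda,\tilde\mu)$ and $\tilde\omega$ be the resulting GW estimates. If
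\begin{equation}\label{switch}
Z_n>0,\qquad\tilde\mu>0,\qquad\tilde\lambda/\tilde\mu>\kappa+N^{-1/4},
\end{equation}
let $\tilde x$ be the smallest maximiser of $J(\cdot\,;\tilde\theta)$, take the remaining counts at spacing $\tilde x/Z_n$, and set
\begin{equation}\label{onestep}
\hat\lambda=\tilde\lambda+\frac{V(\tilde\theta)}{N-n}\sum_{j=n+1}^N\psi(Z_j-Z_{j-1}),\qquad\hat\mu=\hat\lambda-\tilde\omega,
\end{equation}
where $\psi(k)=\partial P_k/P_k$ is evaluated at $(\tilde x,\tilde\theta)$. If \eqref{switch} fails, keep the spacing $\Delta t$ and apply the GW estimators to all $N$ counts.

\begin{theorem}\label{thm:upper}
Let $\theta\in\Theta$ and $\theta_N=\theta+O(N^{-1/2})$. Under $\theta_N$, and conditionally on $\surv$, the two-stage procedure satisfies
\[
\sqrt N\begin{pmatrix}\hat\lambda-\lambda_N\\ \hat\mu-\mu_N\end{pmatrix}\xrightarrow{d}
\mathcal N\left\{\begin{pmatrix}0\\0\end{pmatrix},\;V(\theta)\begin{pmatrix}1&1\\1&1\end{pmatrix}\right\}.
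\]
\end{theorem}

By Lemma~\ref{lem:gw} and Theorems~\ref{thm:threshold}--\ref{thm:upper}, the GW procedure is locally asymptotically minimax among all procedures if and only if $\lambda/\mu\le\kappa$.

\section{Applications}

The maximum likelihood estimates in the arXiv version of \cite{DHK} give ratios $\lambda/\mu$ of $1.67$ for the black robin, $1.30$ for the whooping crane and $1.28$ for the H1N1 outbreak. All are below $\kappa$. At these parameter values, no retiming of the censuses and no refinement of the likelihood can reduce the leading term of the variance of a regular procedure. This is a large-$N$ statement, and is compatible with the finite-sample gains from the saddlepoint likelihood reported in \cite{DHK}.

The position is different when deaths are rare, as they may be in a cell culture. If $\lambda=100\mu$, then keeping only the term $k=-1$ of \eqref{J} at $x=1/\lambda$ gives $V<2.82\lambda\mu$, whereas $\xi^2/2>51\lambda\mu$. The GW procedure then needs asymptotically more than 18 times as many counts for the same precision. The better schedule allows about one birth between counts, so that a death can show up as a decrease in the population. It requires exact counts at intervals inversely proportional to the population size, and by the last part of Theorem~\ref{thm:lower} arbitrarily short intervals cannot be avoided.

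\bigskip
\begin{center}{\large\bf APPENDIX A: Proofs for the birth-and-death process}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Our upper bounds on information use two classical ideas. The observed score is the conditional expectation of the complete-data score, and an identity of Stein--Chen type supplies terms that can be added to the latter without changing this conditional expectation.

Put $A=1/\alpha$, $B=1/\beta$, $s=\E S=a(1-\alpha)$, and
\[
X=(B-1)(K-S)-S,\qquad Y=(A-1)(a-S)-S=A(s-S).
\]
Given $S$, the variable $K-S$ is a sum of $S$ geometric variables, so $\E(X\mid S)=0$ and $\var(X\mid S)=BS$. Hence
\begin{equation}\label{mom}
\E X=\E Y=\E XY=0,\qquad\E X^2=Bs,\qquad\E Y^2=As.
\end{equation}
Since $\partial\ell=0$, equation \eqref{ab} gives $\partial\alpha=(1-\alpha)\ell/(1+\lambda\ell)$ and $\partial\beta=(1-\beta)\ell/(1+\lambda\ell)$. Differentiating \eqref{joint}, we obtain $\partial\log\pi(S,K)=\{\alpha\beta/(\lambda\mu)\}^{1/2}(X+Y)$. By Jensen's inequality,
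\begin{equation}\label{jensen}
\lambda\mu I(a,t;\theta)\le\alpha\beta\,\E G^2\qquad\text{whenever }\E(G\mid K)=\E(X+Y\mid K).
\end{equation}
The choice $G=X+Y$ gives
\begin{equation}\label{crude}
\lambda\mu I(a,t;\theta)\le a(\alpha+\beta)(1-\alpha),
\end{equation}
with equality if $a=1$, because $S$ is then a function of $K$.

For all $j,k\ge0$, equation \eqref{joint} implies that
\[
j(j+1)\pi(j+1,k)=(A-1)(B-1)(a-j)(k-j)\pi(j,k).
\]
Writing $W=(A-1)(B-1)(a-S)(K-S)=(X+S)(Y+S)$, we deduce that for every function $\phi$,
\begin{equation}\label{stein}
\E\{W\phi(S+1,K)-S(S-1)\phi(S,K)\mid K\}=0.
\end{equation}

\bigskip
\noindent\textit{Proof of Theorem \ref{thm:one}.}
Put $b=(A+B)(1-\alpha)$ and $c=AB\{(1-\alpha)^2+2\alpha\beta\}$. As $\beta<1$, we have $\alpha\beta b\le1-\alpha^2$ and $\alpha\beta c\le1+\alpha^2$. The case $a=1$ follows from \eqref{crude}, so let $a\ge2$.

Set $T=W-S(S-1)$. By \eqref{stein}, $\E(T\mid K)=0$, and for polynomials $\phi$,
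\[
\E\{T\phi(S,K)\}=\E[S(S-1)\{\phi(S-1,K)-\phi(S,K)\}].
\]
Let $M=\E\{S(S-1)\}=a(a-1)(1-\alpha)^2$. Taking $\phi=X+Y$ and then $\phi=T$ gives
\begin{align*}
\E\{T(X+Y)\}&=(A+B)M,\\
\E T^2&=\E\big[S(S-1)\{(A-1)(B-1)(a+K-2S+1)+2(S-1)\}\big].
\end{align*}
Under the law weighted by $S(S-1)/M$, the variable $S-2$ is binomial with mean $s'=(a-2)(1-\alpha)$. Under that law $(A-1)(a-S)$ has mean $s'$ and $(B-1)(K-S)$ has mean $s'+2$. Thus
\[
\E T^2=M\{s'(A+B)+AB+A-B+1\}=M\{(a-1)b+c\}.
\]
Let $G$ be the residual of $X+Y$ after projection on $T$. By \eqref{mom},
\[
\E G^2=ab-\frac{a(a-1)b^2}{(a-1)b+c}=\frac{a}{(a-1)/c+1/b}\le\max(b,c),
\]
and \eqref{univ} follows from \eqref{jensen}. The scores of successive counts are martingale differences, so the information in $N$ counts is $\sum_n\E I(a_n,\tau_n;\cdot)$. The second assertion now follows from \eqref{vt}.\hfill$\square$

\bigskip
\noindent\textit{Proof of Lemma \ref{lem:lim}.}
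We suppress the index $n$.

\paragraph{Case 1: $x<\infty$.}
Here $t\to0$, $a\alpha\to\mu x$ and $a\beta\to\lambda x$. If $x=0$, we use \eqref{crude}. If $x>0$, index the complete data by $(U,D)=(K-S,a-S)$. By \eqref{joint}, their mass function $f$ converges pointwise to that of independent Poisson variables with means $\lambda x$ and $\mu x$. Their score
\[
\zeta=\frac{(1-\beta)U-\beta S}\lambda+\frac{(1-\alpha)D-\alpha S}\mu
\]
converges pointwise to the Poisson score $U/\lambda+D/\mu-2x$. Its second moment, $a(\alpha+\beta)(1-\alpha)/(\lambda\mu)$, tends to $x/\lambda+x/\mu$, which is that of the Poisson score. By Scheff\'e's lemma, $f$ and $f\zeta^2$ converge in $\ell^1$, and hence so does $f\zeta$. Now
\[
I=\sum_k\Big(\sum_{U-D=k}f\zeta\Big)^2\Big/\sum_{U-D=k}f.
\]
The $k$th term converges to the $k$th term of $J(x;\theta)$, and is at most $\sum_{U-D=k}f\zeta^2$. These bounds converge in $\ell^1$, so $I\to J(x;\theta)$ by dominated convergence.

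\paragraph{Case 2: $x=\infty$.}
Since $\alpha(t)$ is at least a constant multiple of $\min(t,1)$, we have $a\alpha\to\infty$. Also $\alpha<\mu/\lambda$ stays away from $1$, and $A/B=\lambda/\mu$. Thus $s\asymp a$, $A\asymp B$, and $\eta=(A/s)^{1/2}\to0$. Define
\[
\gamma=\frac{AB}{A+B},\qquad g(S,K)=-1+\frac{A^2X+B^2Y}{s(A+B)^2},\qquad R=\frac{AX-BY}{\{sAB(A+B)\}^{1/2}},
\]
and note that $\gamma\asymp s\eta^2$ and $\E R^2=1$. Let $\phi(j,k)=g(j,k)/(j-1)$ for $j\ge2$ and $\phi(j,k)=0$ otherwise. By \eqref{stein}, we may use
\[
G=X+Y+W\phi(S+1,K)-S(S-1)\phi(S,K)
\]
in \eqref{jensen}. We have $g(S+1,K)=g(S,K)-\gamma/s$, $W/S=S+X+Y+XY/S$, and
\[
(X+Y)(A^2X+B^2Y)=(AX-BY)^2+(A+B)^2XY.
\]
With $L=1+g(S+1,K)$, it follows that on $\{S\ge2\}$,
\begin{equation}\label{rem}
G-\gamma(R^2-1)=XY\Big(\frac1s-\frac1S\Big)+\frac{XYL}S-\frac{\gamma(X+Y)}s+\gamma\Big(1-\frac Ss\Big).
\end{equation}

The pair $(X,Y)$ is a sum of $a$ independent centred pairs $(X_i,Y_i)$, one for each family. For integers $k\ge2$ we have $\E|Y_i|^k\le A^k\alpha=A^{k-1}$. A geometric variable with masses $(1-\beta)\beta^j$, $j\ge0$, has $k$th moment at most $k!\,\beta/(1-\beta)^k$, so $\E|X_i|^k=O(B^{k-1})$. Rosenthal's inequality \cite{HH} now shows that $X$ and $Y$ are $O(s\eta)$ in every $L^p$ with $p<\infty$. The fourth cumulant of $R$ is $O(A/a)$, so $\E(R^2-1)^2\to2$.

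Likewise $L$ and $S/s-1$ are $O(\eta)$ in every such $L^p$. As $\pr(S\le s/2)$ is exponentially small in $a$, the variable $\ind_{\{S\ge2\}}s/S$ is bounded in $L^p$. By H\"older's inequality, each term on the right of \eqref{rem}, restricted to $\{S\ge2\}$, is $O(s\eta^3)=o(\gamma)$ in $L^2$. The event $\{S\le1\}$ contributes negligibly, because its probability is exponentially small and the fourth moments of $G$ and $\gamma(R^2-1)$ are bounded by a power of $a$. Hence $\E G^2=\{2+o(1)\}\gamma^2$. Since $\alpha\beta\gamma^2=\lambda\mu/\xi^2$, inequality \eqref{jensen} yields $\limsup I\le2/\xi^2$.\hfill$\square$

\bigskip
\noindent\textit{Proof of Theorem \ref{thm:lower}.}
Fix $J_*>1/V(\theta)$. By Lemmas~\ref{lem:cont} and~\ref{lem:lim} and a subsequence argument, there exist a compact neighbourhood of $\theta$ in $\Theta$ and an integer $a_0$ such that, on this neighbourhood,
\begin{equation}\label{large}
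I(a,t;\cdot)\le J_*\qquad\text{for all }a>a_0\text{ and }t>0.
\end{equation}
We may increase $a_0$ at will. Fix a schedule, and until \eqref{condinfo} let $(\lambda,\mu)$ denote any point of the neighbourhood, with $q=\mu/\lambda$.

We first bound the information gathered while the population is small. A family cannot die out without a jump, so $\alpha(t)\le1-e^{-\xi t}$. For $1\le a\le a_0$, inequality \eqref{crude} therefore gives
\[
I(a,t;\cdot)\le\frac{a_0\xi}{\lambda\mu^2}\,(1-e^{-a\xi t}).
\]
The last factor is the probability of at least one jump in an interval of length $t$ that starts in state $a$. The first such jump is made from state $a$, and different intervals give different jumps. The jump chain is a simple random walk with drift $\omega/\xi$, stopped at zero, so the expected number of jumps ever made from a given state is at most $\xi/\omega$. Hence
\[
\E\sum_{n=1}^N\ind_{\{Z_{n-1}\le a_0\}}I(Z_{n-1},\tau_n;\cdot)\le\frac{a_0^2\xi^2}{\lambda\mu^2\omega}.
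\]
The Markov property at $t_{n-1}$ gives $\pr(\surv)\ge(1-q^{a_0})\pr(Z_{n-1}>a_0)$. The score $\Lambda$ of all the counts is a sum of martingale differences, so by \eqref{large},
\[
\E\Lambda^2\le\frac{a_0^2\xi^2}{\lambda\mu^2\omega}+\frac{NJ_*\pr(\surv)}{1-q^{a_0}}.
\]

Conditioning on $\surv$ multiplies the likelihood by $(1-q^{Z_N})/(1-q^{Z_0})$. As $\partial q=(1-q)/\lambda$ and $kq^{k-1}(1-q)\le1-q^k$, we have $-1/\lambda\le\partial\log(1-q^k)\le0$ for all $k\ge1$. The conditional score thus differs from $\Lambda$ by at most $1/\lambda$. Since $\pr(\surv)\ge1-q$, the conditional information is at most
\begin{equation}\label{condinfo}
\left[\{\E\Lambda^2/\pr(\surv)\}^{1/2}+1/\lambda\right]^2\le\frac{NJ_*}{1-q^{a_0}}+O(N^{1/2}),
\end{equation}
uniformly over the neighbourhood and over all schedules.

The information about $h$ in the family $\theta_{N,h}$ is $N^{-1}$ times this. Let $\hat h$ be the point of $[-H,H]$ nearest to $\sqrt N(\hat\lambda-\lambda)$. For $|h|\le H$,
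\[
(\hat h-h)^2\le\min\{N(\hat\lambda-\lambda_{N,h})^2,4H^2\}.
\]
We apply \eqref{vt} to the conditional laws, and let $N\to\infty$, $a_0\to\infty$ and $J_*\downarrow1/V(\theta)$ in turn. This proves the first assertion. For a regular procedure, bounded convergence shows that the integral tends to a limit no larger than the second moment of the limit law, and we let $H\to\infty$.

If the intervals are bounded below, only $x=\infty$ arises in Lemma~\ref{lem:lim}. Then \eqref{large} holds for the permitted $t$ with any $J_*>2/\xi^2$, and the rest of the proof is unchanged.\hfill$\square$

\bigskip
\noindent\textit{Proof of Lemma \ref{lem:gw}.}
All quantities are evaluated at $\theta_N$, and all estimates below are locally uniform in $\Theta$. By \eqref{ab}, $\pr(Z_n>0)-\pr(\surv)\to0$ as $n\to\infty$, so conditioning on $\surv$ is asymptotically equivalent to conditioning on $Z_n>0$. Given $Z_n>0$, the variable $Z_n$ stochastically dominates a geometric variable on $\{1,2,\ldots\}$ with mean $1/\{1-\beta(n\Delta t)\}\ge m^n$. Thus $1/Z_n=O_p(m^{-n})$ on $\surv$, and $\E(Z_n^{-1};Z_n>0)\to0$.

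The martingale $\sum_{n\le N}(Z_n-mZ_{n-1})$ has variance $O(m^N)$. On $\surv$ it follows that
\[
(\hat m-m)^2\sum_{n\le N}Z_{n-1}=O_p(1),\qquad\hat m-m=O_p(m^{-N/2}),
\]
which proves the claims about $\hat\omega$ and $Z_N$.

Let $e_n=(Z_n-mZ_{n-1})/Z_{n-1}^{1/2}$, with $e_n=0$ if $Z_{n-1}=0$. Then
\[
N\hat\sigma^2=\sum_{n\le N}e_n^2-(\hat m-m)^2\sum_{n\le N}Z_{n-1}.
\]
The first $n_0=\lfloor N^{1/4}\rfloor$ terms $e_n^2$ contribute $O_p(n_0)$. Given $Z_{n_0}>0$, the variables $(e_n^2-\sigma^2)\ind_{\{Z_{n-1}>0\}}$ for $n>n_0$ are martingale differences with bounded fourth moments. Their conditional variances are $2\sigma^4+O(1/Z_{n-1})$ on $\{Z_{n-1}>0\}$, so the average of these variances is $2\sigma^4+o_p(1)$. The martingale central limit theorem \cite{HH} gives $\sqrt N(\hat\sigma^2/\sigma^2-1)\xrightarrow{d}\mathcal N(0,2)$. Finally, \eqref{gw} implies that $\hat\lambda-\lambda_N=(\xi/2)(\hat\sigma^2/\sigma^2-1)+o_p(N^{-1/2})$.\hfill$\square$

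\bigskip
\noindent\textit{Proof of Theorem \ref{thm:upper}.}
As in the previous proof, we may condition on $Z_n>0$ instead of on $\surv$. By Lemma~\ref{lem:gw}, $\tilde\theta-\theta_N=O_p(N^{-3/8})$, while $\tilde\omega-\omega_N$ and $1/Z_n$ are $O_p(e^{-cn})$. If $\lambda/\mu\le\kappa$, then \eqref{switch} fails with probability tending to one, and the result follows from Lemma~\ref{lem:gw} and Theorem~\ref{thm:threshold}.

If $\lambda/\mu>\kappa$, then \eqref{switch} holds with probability tending to one. By Lemma~\ref{lem:cont} and Theorem~\ref{thm:threshold}, the maximisers of $J(\cdot\,;\theta')$ lie in a fixed compact subset of $(0,\infty)$ for all $\theta'$ near $\theta$, so we may assume that $\tilde x$ does too.

Condition on the first stage and write $a=Z_n$. Couple the LBDP with a random walk that starts at $a$ and has constant jump rates $a\lambda_N$ and $a\mu_N$. While the two agree, they separate at rate $\xi_N|Z(t)-a|$, which is at most $\xi_N$ times the number of jumps made by the walk. The second stage lasts at most $N\tilde x/a$, so the probability of separation is at most $\xi_N^2N^2\tilde x^2/a=o_p(1)$. We may therefore treat the increments in \eqref{onestep} as independent Skellam variables with parameters $(\tilde x,\theta_N)$.

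By \eqref{ratio} below, $|\psi(k)|\le C(1+|k|)$. Hence the mean of $\psi$ under the Skellam law with parameters $(\tilde x,\theta')$ has uniformly bounded first and second derivatives for $\theta'$ near $\theta$. At $\theta'=\tilde\theta$ this mean is zero, and its derivative in the direction $(1,1)$ is $J(\tilde x;\tilde\theta)=1/V(\tilde\theta)$. Since $\theta_N-\tilde\theta=(\lambda_N-\tilde\lambda)(1,1)+(0,\tilde\omega-\omega_N)$, Taylor expansion gives
\[
V(\tilde\theta)\,\E_{\theta_N}\psi=\lambda_N-\tilde\lambda+O(|\tilde\omega-\omega_N|+|\tilde\theta-\theta_N|^2)=\lambda_N-\tilde\lambda+O_p(N^{-3/4}).
\]
Moreover $\var_{\theta_N}\psi\to1/V(\theta)$ in probability, and the third absolute moments are bounded. Lyapunov's theorem, applied conditionally on the first stage, gives $\sqrt N(\hat\lambda-\lambda_N)\xrightarrow{d}\mathcal N\{0,V(\theta)\}$. The joint limit follows because $\sqrt N(\tilde\omega-\omega_N)\to0$ in probability.\hfill$\square$

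\bigskip
\begin{center}{\large\bf APPENDIX B: Information in the Skellam distribution}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Let $f$ be the joint mass function of independent Poisson variables $U$ and $D$ with means $y_1=\lambda x$ and $y_2=\mu x$, and let $\partial_i=\partial/\partial y_i$, so that $\partial=x(\partial_1+\partial_2)$. We have $kP_k=y_1P_{k-1}-y_2P_{k+1}$, and termwise comparison of the series for $P_k$ gives $P_{k+1}\le y_1P_k$ for $k\ge0$. Thus
\begin{equation}\label{ratio}
\frac{P_{k-1}+P_{k+1}}{P_k}\le\frac k{y_1}+y_1+y_2,\qquad k\ge0,
\end{equation}
and by symmetry the same holds for $k\le0$ with $|k|/y_2$ in place of $k/y_1$.

\paragraph{A lower bound.}
Put $v=\xi x$ and $\delta=\omega/\xi$. The even cumulants of $R=U-D-\omega x$ equal $v$, and its odd cumulants of order at least three equal $\delta v$. Let $R_2=R^2-\delta R$ and $R_3=R^3-3vR$. Then
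\[
\var R_2=2v^2+(1-\delta^2)v,\qquad\mathsf{Cov}(R_2,R_3)=6\delta v^2,
\]
\[
\var R_3=6v^3+9(1+\delta^2)v^2+v.
\]
Consider the statistic $R_2-\delta R_3/v$, with its coefficients held fixed. Moving in the direction $\partial$ leaves the first and third cumulants of $U-D$ unchanged, so the mean of this statistic has derivative $2x$. The Cram\'er--Rao inequality gives
\begin{equation}\label{cr}
\xi^2J(x;\theta)\ge\frac{4v^2}{2v^2+(1-7\delta^2)v+9\delta^2(1+\delta^2)+\delta^2/v},
\end{equation}
which implies \eqref{expansion}.

\paragraph{Upper bounds.}
For a polynomial $G$ in $\partial_1$ and $\partial_2$ with constant coefficients, put $\|G\|^2=\sum(Gf)^2/f$. The identity
\begin{equation}\label{gen}
\sum f_{y+z}f_{y+z'}/f_y=\exp(z_1z_1'/y_1+z_2z_2'/y_2)
\end{equation}
shows that the monomials $\partial_1^i\partial_2^j$ are orthogonal, with squared norms $i!\,j!/(y_1^iy_2^j)$. This is the orthogonality of the Charlier polynomials. The operators $1+\partial_1$ and $1+\partial_2$ shift the index of $P_k$ by one in opposite directions, so $\partial_1+\partial_2+\partial_1\partial_2$ annihilates $P_k$. If $G$ differs from $\partial_1+\partial_2$ by a multiple of this polynomial, then $\partial P_k=x\sum_{U-D=k}Gf$, and the Cauchy--Schwarz inequality gives
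\begin{equation}\label{fock}
J(x;\theta)\le x^2\|G\|^2.
\end{equation}
The polynomials $\partial_1+\partial_2$, $-\partial_1\partial_2$ and $\partial_1^2(1+\partial_2)$ are of this form, with multipliers $0$, $-1$ and $\partial_1-1$. They yield
\begin{equation}\label{three}
\lambda\mu J(x;\theta)\le\min\{y_1+y_2,\ 1,\ 2(1+y_2)/y_1\}.
\end{equation}

For sharper bounds we change variables. With coefficients frozen at the parameter value under consideration, let
\[
u=-\frac{\sqrt{\lambda\mu}}{\xi^2}(\lambda\partial_1-\mu\partial_2),\quad r=-\frac{\lambda\mu}{\xi^2}(\partial_1+\partial_2),\quad
\epsilon=\frac{\lambda\mu}{\xi^3x},\quad d=\frac\omega{\sqrt{\lambda\mu}},\quad\rho=d^2.
\]
On $\Theta$, the conditions $\lambda/\mu\le\kappa$, $\delta^2\le1/7$ and $\rho\le2/3$ are all equivalent to $3\lambda^2-8\lambda\mu+3\mu^2\le0$. The operators $u$ and $r$ are orthogonal and have squared norm $\epsilon$. By \eqref{gen}, the monomials $u^ir^j$ are therefore orthogonal, with squared norms $i!\,j!\,\epsilon^{i+j}$. Direct expansion gives
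\[
F:=r+u^2-dur-r^2=-\frac{\lambda\mu}{\xi^2}(\partial_1+\partial_2+\partial_1\partial_2).
\]
Thus \eqref{fock} states that, for every polynomial $Q$ in $u$ and $r$,
\begin{equation}\label{cert}
\xi^2J(x;\theta)\le\epsilon^{-2}\|QF-r\|^2.
\end{equation}
We use polynomials of the form
\begin{align*}
Q={}&1+b_1du+b_2r-b_3u^2+b_4dur+b_5r^2-b_6du^3+b_7dur^2+b_8r^3\\
&-b_9du^3r+b_{10}dur^3+b_{11}r^4.
\end{align*}
Then $QF-r$ has terms of degrees $2$ to $6$ only, and
\[
C(\epsilon,\rho):=\epsilon^{-2}\|QF-r\|^2=\sum_{j=0}^4C_j\epsilon^j,
\]
where $C_j$ collects the terms of degree $j+2$:
\begin{align*}
C_0={}&2+\rho(b_1-1)^2+2(b_2-1)^2,\\
C_1={}&6\rho b_1^2+2(b_2-b_3-\rho b_1)^2+2\rho(b_4-b_1-b_2)^2+6(b_5-b_2)^2,\\
C_2={}&24b_3^2+6\rho(b_3+b_4-b_6)^2+4(b_3+b_5-\rho b_4)^2\\
&+6\rho(b_7-b_4-b_5)^2+24(b_8-b_5)^2,\\
C_3={}&(120\rho+24\rho^2)b_6^2+12\rho(b_6+b_7-b_9)^2+12(b_8-\rho b_7)^2\\
&+24\rho(b_{10}-b_7-b_8)^2+120(b_{11}-b_8)^2,\\
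C_4={}&(120\rho+48\rho^2)b_9^2+36\rho(b_9+b_{10})^2+48(b_{11}-\rho b_{10})^2\\
&+120\rho(b_{10}+b_{11})^2+720b_{11}^2.
\end{align*}

\begin{lemma}\label{lem:key}
If $\theta\in\Theta$ and $\lambda/\mu\le\kappa$, then $J(x;\theta)\le2/\xi^2$ for every $x>0$.
\end{lemma}

\begin{proof}
If $\epsilon\ge1/2$, we use the zero polynomial in \eqref{cert}. If $\epsilon<1/2$, we use $(1-2\epsilon)Q$, with $Q$ as above. Since $QF-r$ is orthogonal to $r$, this gives
\[
\xi^2J\le(1-2\epsilon)^2C(\epsilon,\rho)+4\epsilon,
\]
which is at most $2$ provided that $C(\epsilon,\rho)\le2/(1-2\epsilon)$. It therefore suffices to find, for each $\epsilon\in(0,1/2)$, coefficients $b_1,\ldots,b_{11}$ such that
\begin{equation}\label{target}
C(\epsilon,\rho)\le2+4\epsilon+8\epsilon^2+16\epsilon^3+32\epsilon^4,\qquad0\le\rho\le2/3.
\end{equation}
For fixed coefficients each $C_j$ is convex in $\rho$, so only $\rho=0$ and $\rho=2/3$ need be checked. Table~\ref{tab} gives four sets of coefficients, together with the values of the $C_j$ obtained by substituting them above, rounded upwards.

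\begin{table}[ht]
\centering\small
\begin{tabular}{cc|ccccccccccc}
\toprule
Row&Range of $\epsilon$&$b_1$&$b_2$&$b_3$&$b_4$&$b_5$&$b_6$&$b_7$&$b_8$&$b_9$&$b_{10}$&$b_{11}$\\
\midrule
1&$(0,0.01]$&1&1&$1/3$&2&1&2&3&1&4&3&1\\
2&$[0.01,0.05]$&0.9&1&0.3&1.8&1&1&2.4&0.9&1.8&2.1&0.6\\
3&$[0.05,0.12]$&0.7&0.95&0.15&1.2&0.85&0.3&1.2&0.6&0.45&0.9&0.3\\
4&$[0.12,0.5)$&0.5&0.8&0&0.7&0.6&0&0.6&0.3&0&0.3&0.1\\
\bottomrule
\end{tabular}

\medskip
\begin{tabular}{c|ccccc|ccccc}
\toprule
&\multicolumn{5}{c|}{$\rho=2/3$}&\multicolumn{5}{c}{$\rho=0$}\\
Row&$C_0$&$C_1$&$C_2$&$C_3$&$C_4$&$C_0$&$C_1$&$C_2$&$C_3$&$C_4$\\
\midrule
1&2&4&3.12&399&4846&2&0.89&9.78&12&768\\
2&2.0067&3.274&8&151&1567&2&0.98&9.16&21&277\\
3&2.065&2.513&9.5&41.3&249&2.005&1.34&6.04&16&70\\
4&2.247&2.156&6.16&14&23&2.08&1.52&3.6&6&8\\
\bottomrule
\end{tabular}
\caption{\label{tab}Top: exact coefficients of $Q$. Bottom: the resulting upper bounds on $C_0,\ldots,C_4$.}
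\end{table}

First take $\rho=2/3$, and let $\Phi(\epsilon)$ be the tabulated polynomial minus the right-hand side of \eqref{target}.
\begin{itemize}
\item In row 1, $\Phi(\epsilon)=\epsilon^2(-4.88+383\epsilon+4814\epsilon^2)$, which is negative on $(0,0.01]$.
\item In row 2, $\Phi$ is convex for $\epsilon\ge0$, with $\Phi(0.01)<-0.0004$ and $\Phi(0.05)<-0.003$.
\item In row 3, $\Phi$ is convex for $\epsilon\ge0$, with $\Phi(0.05)<-0.001$ and $\Phi(0.12)<-0.003$.
\item In row 4, $\Phi$ is decreasing for $\epsilon\ge0$, with $\Phi(0.12)<-0.006$.
\end{itemize}
Now take $\rho=0$. In rows 1 and 2 we have $\epsilon\le0.05$, so
\[
C(\epsilon,0)\le2+\epsilon+10\epsilon^2+21\epsilon^3+768\epsilon^4\le2+4\epsilon.
\]
In rows 3 and 4 each entry is smaller than the corresponding entry for $\rho=2/3$. This establishes \eqref{target}.
\end{proof}

\noindent\textit{Proof of Lemma \ref{lem:cont}.}
Continuity on $(0,\infty)\times\Theta$ follows from \eqref{ratio} and dominated convergence. By \eqref{three}, $J\to0$ as $x\to0$. Taking $Q=1+du+r$ in \eqref{cert} gives $\xi^2J\le2+O(\epsilon)$, and together with \eqref{cr} this shows that $\xi^2J\to2$ as $x\to\infty$. Both limits are locally uniform in $\theta$. Since $[0,\infty]$ is compact, $V$ is continuous.\hfill$\square$

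\bigskip
\noindent\textit{Proof of Theorem \ref{thm:threshold}.}
The bounds $\lambda\mu\le V\le\xi^2/2$ follow from \eqref{three} and Lemma~\ref{lem:cont}. If $\lambda/\mu\le\kappa$, then $V=\xi^2/2$ by Lemma~\ref{lem:key}. If $\lambda/\mu>\kappa$, then $7\delta^2>1$, and \eqref{cr} shows that $J(x;\theta)>2/\xi^2$ for all large finite $x$. In that case $V<\xi^2/2$, and by Lemma~\ref{lem:cont} the supremum is attained in $(0,\infty)$.

Finally let $\mu/\lambda\to0$. For $y_1\notin[1/10,10]$, inequality \eqref{three} gives $\lambda\mu J\le1/5+2\mu/\lambda$, which is eventually less than $1/e$. For $y_1\in[1/10,10]$ we have $y_2\to0$ uniformly, and
\[
\lambda\mu J=y_1y_2\sum_k\frac{(P_{k-1}-2P_k+P_{k+1})^2}{P_k}.
\]
By \eqref{ratio}, the terms with $k\ge0$ contribute $O(y_2)$. By the Cauchy--Schwarz inequality, those with $k\le-2$ contribute at most
\[
y_1y_2\,\E\{(U/y_1+D/y_2-2)^2;D\ge2\}=O(y_2).
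\]
For the term $k=-1$ we use $P_0=e^{-y_1}+O(y_2)$, $P_{-1}=y_2e^{-y_1}\{1+O(y_2)\}$ and $P_{-2}=O(y_2^2)$. Hence $\lambda\mu J\to y_1e^{-y_1}$ uniformly on $[1/10,10]$. The limit has maximum $1/e$, at $y_1=1$, so $V/(\lambda\mu)\to e$.\hfill$\square$

\end{document}
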